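# A Sharp Threshold for Lookahead Pathology in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper Confidence bounds applied to Trees (UCT) can choose worse moves when it is allowed to search for longer. Nguyen and Ramanujan gave a sufficient condition for this *lookahead pathology* in critical win-loss games: the critical rate is $\gamma=1$, and the exploration constant is at least $\sqrt{N^3/(2\log N)}$ for a budget of $N$ nodes. In this work, we treat every critical rate $\gamma>0$ and require only that the exploration constant grow faster than $\sqrt{N/\log N}$. With a perfect heuristic and branching factor $b$, UCT is pathological for all $0<\gamma<1$, and its accuracy falls to that of a random guess if and only if $\gamma\ge\sqrt b/(1+\sqrt b)$. Below this threshold, we identify the limiting accuracy. At $\gamma=1$, accuracy falls to chance outside a set of budgets of density zero, and such exceptions do occur.

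## 1 Introduction

Monte-Carlo Tree Search (MCTS) underlies many of the strongest game-playing programs (Silver et al. 2017). Its best-known form, UCT, finds an optimal action in a finite tree if it runs for long enough (Kocsis and Szepesvári 2006). The wait can be super-exponential in the depth of the tree, however (Coquelin and Munos 2007; Orseau and Munos 2024). Such guarantees therefore say little about searches that never see the end of the game.

Nguyen and Ramanujan (2024) showed that extra effort can be harmful in this situation. They introduced *critical win-loss games*, where a critical rate $\gamma$ controls how often a move throws away a win. Their main theorem asserts pathology, even with a perfect heuristic, when $\gamma=1$ and the exploration constant satisfies $c\ge\sqrt{N^3/(2\log N)}$. Their experiments found pathology at $\gamma=0.9$ and hardly any at $\gamma=0.5$. They left open both the analysis of $\gamma\ne1$ and the improvement of the bound on $c$. This raises the question: *how unforgiving must a game be for search to destroy all the information in a perfect heuristic?*

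In this paper, we answer that question whenever $c\gg\sqrt{N/\log N}$, which relaxes the earlier requirement by essentially a factor of $N$. Some information is lost at every $\gamma\in(0,1)$, and all of it is lost precisely when $\gamma\ge\sqrt b/(1+\sqrt b)$.

## 2 Background

### 2.1 Monte-Carlo Tree Search

Each iteration of UCT adds one node to a search tree, beginning with the root.

- **Selection:** At a previously visited node $s$, the search moves to an unvisited child if there is one. Otherwise, it moves to a child $s'$ that maximizes the index
$$\pm\overline Q(s')+B\big(n(s),n(s')\big),\qquad B(t,m)=c\sqrt{\frac{\log t}{m}}.$$
Here $n$ counts visits, $\overline Q$ is the average reward, and the sign is $+$ for Max and $-$ for Min. All ties are broken uniformly at random.
- **Evaluation:** The first unvisited node $z$ that is reached returns a reward $h(z)\in[0,1]$.
- **Backpropagation:** Counts and averages are updated along the path, including at $z$.

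Once the tree has $N$ nodes, Max plays the child of the root with the largest $\overline Q$.

### 2.2 Lookahead Pathology

The *decision accuracy* $\delta_N$ is the probability that this move is optimal, taken over both the game and the search. A search is pathological when a larger budget gives lower accuracy. The effect was first studied for Minimax (Beal 1980; Nau 1982; Pearl 1983), where it comes from the amplification of evaluation errors.

Nguyen and Ramanujan identified a different cause for UCT, and their idea is our starting point. A very large $c$ makes the search breadth-first, and the average rewards below good and bad moves then approach each other. This alone does not determine $\delta_N$, since two nearly equal estimates can still be in the right order. Their difference has to be compared with their fluctuations.

### 2.3 Information Flow on Trees

Such comparisons are classical for multitype branching processes (Kesten and Stigum 1966). When labels are passed down a $b$-ary tree through a channel with second eigenvalue $k$, the label counts on a deep level are informative about the root if $bk^2>1$ and uninformative if $bk^2<1$ (Mossel and Peres 2003). Our threshold is this Kesten–Stigum threshold, and the martingale and Gaussian limits below follow the pattern of that theory. Those results do not apply directly to UCT, which stops partway through levels and uses the labels it has seen to decide which labels to count. Controlling this feedback is our main task.

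## 3 Critical Win-Loss Games

### 3.1 Game Tree Model

We use the model of Nguyen and Ramanujan with unbounded depth, so that the search meets no terminal nodes. Each node $s$ has $b\ge2$ children and a value $v(s)=\pm1$, and the players alternate. A node is a *choice node* if its value favors the player on move, and a *forced node* otherwise.

- Every child of a forced node inherits its value.
- One uniformly chosen child of a choice node inherits its value. Each other child independently takes the opposite value with probability $\gamma\in(0,1]$, and the same value otherwise.

The root is a maximizing choice node. We write
$$k=1-\gamma+\frac\gamma b,\qquad \lambda=bk,\qquad \gamma^*=\frac{\sqrt b}{1+\sqrt b},\qquad T_d=1+b+\dots+b^d .$$
A choice node has $\lambda$ optimal children on average, so *a random guess has accuracy $k$*. Moreover, $\gamma\ge\gamma^*$ is equivalent to $\lambda^2\le b$.

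Give each maximizing level the *weight* $\pi=1/(1+k)$ and each minimizing level the weight $\pi=k/(1+k)$. These are the limiting densities of $+1$ nodes computed by Nguyen and Ramanujan. Let $Z_j(s)$ count the $+1$ nodes $j$ levels below $s$, let $\pi^{(j)}$ be the weight of that level, and set
$$W_j(s)=\lambda^{-j}\big(Z_j(s)-\pi^{(j)}b^j\big).$$
For $\gamma<\gamma^*$, this normalized surplus of wins converges to a random limit $W(s)$ (Appendix A).

### 3.2 Heuristic Design

Given the values, the evaluations are independent, and $h(s)$ has a law $H_{v(s)}$ on $[0,1]$. The heuristic is *perfect* if $h(s)=1$ at $+1$ nodes and $h(s)=0$ at $-1$ nodes. It is *noisy* if at least one of the two laws is not a point mass.

A perfect heuristic gives $\delta_{b+1}=1$ for every $c$. Any lower accuracy at a larger budget is therefore pathological.

## 4 Results

### 4.1 Theoretical Analysis

We fix $b$, $\gamma$ and the heuristic, and let $N\to\infty$. The exploration constant $c=c_N$ is assumed to satisfy
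$$c\,\sqrt{\frac{\log N}{N}}\longrightarrow\infty. \tag{1}$$
For example, any choice with $c\ge\sqrt N$ qualifies. We state our main result and outline its proof; the details are in Appendices A–D.

**Theorem 1.** *Let $0<\gamma<1$, let the heuristic be perfect, and assume (1).*

*(a) If $\gamma\ge\gamma^*$, then $\delta_N\to k$.*

*(b) If $\gamma<\gamma^*$, then with probability tending to one, UCT plays the child $s$ of the root with the largest $W(s)$. Hence $\delta_N$ tends to the probability $\delta_\infty$ that this child is optimal, and $k<\delta_\infty<1$.*

The proof follows the total reward of a subtree as its budget grows. Under (1), siblings need not be visited equally often. However, the imbalance is small compared with the differences between their totals, so a node's total is nearly the sum of its children's totals at a common budget. With each added level, the expected gap between winning and losing subtrees is multiplied by about $\lambda$, while independent fluctuations are multiplied by $\sqrt b$. The threshold is where these rates meet. The approximation is poor near the search frontier, so a separate coupling argument is needed to show that the gap survives there.

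Our second result covers the endpoint $\gamma=1$, as well as noisy heuristics (Appendix E).

**Theorem 2.** *Assume (1). Suppose that $\gamma=1$ and the heuristic is perfect, or that $\gamma^*\le\gamma\le1$ and the heuristic is noisy. For every $\varepsilon>0$, the budgets $N$ with $|\delta_N-k|>\varepsilon$ form a set of natural density zero. In the first case, exceptions can occur infinitely often: if $N=T_d$ with $d\ge1$ and $c\ge\sqrt{N^3/(2\log N)}$, then $\delta_N=1$.*

The last statement shows that the theorem of Nguyen and Ramanujan cannot be read as a claim about every large budget. The first shows that their prediction of random guessing is correct for almost all budgets, under a much weaker hypothesis on $c$.

Finally, the scale in (1) cannot be lowered by an argument that keeps the search close to breadth-first (Appendix F).

**Proposition 1.** *Let the heuristic be perfect, let $T_L\le N<T_{L+1}$, and suppose that $c\sqrt{\log N/N}\to0$. Then it cannot hold for all three of $d=L-2,L-1,L$ that the search tree after $T_d$ iterations differs from the complete depth-$d$ tree in $o(N)$ nodes, in probability.*

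### 4.2 Discussion

Theorem 1 can also be read with $c$ held fixed. For each $\varepsilon>0$, there is an $N_0$ such that $\delta_N$ is within $\varepsilon$ of the stated limit whenever $N_0\le N\le c^2$. We make no claim about fixed $c$ and unbounded $N$. In particular, Proposition 1 does not say that pathology disappears there.

The threshold is $2-\sqrt2\approx0.586$ for $b=2$ and about $0.760$ for $b=10$. For every $b\le81$, it separates the rates $0.5$ and $0.9$ that behaved so differently in the experiments of Nguyen and Ramanujan. This agreement is only qualitative, since our results are asymptotic and need a large $c$.

The limit statements in Theorems 1 and 2 use the bonus $B$ only through the condition
$$\Lambda:=\min_{3\le t\le N,\ 1\le m<t}(m+1)\big(B(t,m)-B(t,m+1)\big)\longrightarrow\infty. \tag{2}$$
For UCT, $\Lambda\ge\frac c2\sqrt{\log N/N}$, because $(m+1)(m^{-1/2}-(m+1)^{-1/2})\ge1/(2\sqrt m)$. The same threshold therefore holds for the polynomial bonus $c\,t^{1/4}/\sqrt m$ of Shah, Xie, and Xu (2019) when $c\gg N^{1/4}$. It also holds for the AlphaGo-style bonus $c\sqrt t/(1+m)$ when $c\gg\sqrt N$, provided that unvisited children are still tried first.

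### 4.3 Broader Impacts

A user who raises the exploration constant to guard against a faulty heuristic may lose the benefit of a good one. Theorem 2 also shows that tests run only at budgets that fill complete levels can miss this loss entirely.

## 5 Conclusions

We determined the limiting accuracy of strongly exploring UCT at every critical rate in $(0,1)$, and at $\gamma=1$ for almost all budgets. The collapse to random guessing begins exactly at $\sqrt b/(1+\sqrt b)$. Natural next steps are to describe all the exceptional budgets at $\gamma=1$, and to decide whether the same threshold governs searches that are far from breadth-first.

## References

Beal, D. F. 1980. An analysis of minimax. *Advances in Computer Chess 2*.

Coquelin, P.-A.; and Munos, R. 2007. Bandit algorithms for tree search. *UAI*.

Kesten, H.; and Stigum, B. P. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37.

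Kocsis, L.; and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. *ECML*.

Mossel, E.; and Peres, Y. 2003. Information flow on trees. *Ann. Appl. Probab.* 13(3): 817–844.

Nau, D. S. 1982. An investigation of the causes of pathology in games. *Artificial Intelligence* 19.

Nguyen, K. P. N.; and Ramanujan, R. 2024. Lookahead pathology in Monte-Carlo tree search. *ICAPS*. Full version: arXiv:2212.05208.

Orseau, L.; and Munos, R. 2024. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

Pearl, J. 1983. On the nature of pathology in game searching. *Artificial Intelligence* 20.

Rogozin, B. A. 1961. An estimate for concentration functions. *Theory Probab. Appl.* 6.

Shah, D.; Xie, Q.; and Xu, Z. 2019. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

Silver, D.; et al. 2017. Mastering the game of Go without human knowledge. *Nature* 550.

---

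# Supplementary Material

Throughout, $C$ denotes a constant that depends only on $b$ and $\gamma$.

## A On the Distribution of Node Values

Let $x$ be the indicator that a node has value $+1$. Let $\pi$ and $\pi'$ be the weights of its level and the next one. Its expected number of $+1$ children is $\lambda x$ if Max is on move, and $b-\lambda+\lambda x$ if Min is on move. In both cases, this equals
$$b\pi'+\lambda(x-\pi). \tag{3}$$

**Lemma 1.** *Given $v(s)$, the sequence $W_j(s)$ is a martingale, and $Z_j(s)/b^j-\pi^{(j)}\to0$ in $L^2$. If $\lambda^2>b$, then $W_j(s)$ converges in $L^2$.*

*Proof.* Put $D_j=Z_j-\pi^{(j)}b^j$. Given the first $j$ levels, $D_{j+1}$ has mean $\lambda D_j$ by (3), and variance at most $b^{j+1}$. Hence $\mathbb E D_j^2\le\sum_{i=0}^jb^i\lambda^{2(j-i)}$. This is $o(b^{2j})$ because $\lambda<b$, and it is $O(\lambda^{2j})$ when $\lambda^2>b$. ∎

We will use the following *monotone coupling* of a $+1$ tree and a $-1$ tree with the same player on move. One root is a choice node and the other is forced. Pair their children by position. The paired values differ exactly at the optimal children of the choice node, of which there are $\lambda$ on average. At those positions, the first tree has $+1$ and the second has $-1$. Give agreeing pairs identical subtrees, and couple differing pairs recursively. Every value in the first tree is then at least the corresponding value in the second.

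**Lemma 2.** *If $0<\gamma<\gamma^*$, the limits $W(s)$ of the root's children are almost surely distinct, and $k<\delta_\infty<1$.*

*Proof.* Let $W^\pm$ be the limit at a minimizing node of value $\pm1$, with distribution function $F_\pm$. Both have positive variance, since $W_2$ does when $0<\gamma<1$. For even $j$,
$$W(s)=\lambda^{-j}\sum_zW(z),$$
where $z$ ranges over the nodes $j$ levels below $s$. Given their values, the summands are independent copies of $W^+$ or $W^-$.

The Kolmogorov–Rogozin inequality (Rogozin 1961) implies the following: if $m$ independent variables each have no atom heavier than $1-\varepsilon$, then the atoms of their sum have mass $O((\varepsilon m)^{-1/2})$. Letting $j\to\infty$ shows that $F_\pm$ are continuous. The limits of the root's children are independent given their values, so they are almost surely distinct.

The monotone coupling gives $F_-\ge F_+$. Since $\mathbb EW^+-\mathbb EW^-=1$, there is an $x$ with $F_-(x)>F_+(x)$. If the root has $g<b$ optimal children, one of them has the largest limit with probability
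$$\int F_-^{\,b-g}\,d(F_+^{\,g})>\int F_+^{\,b-g}\,d(F_+^{\,g})=\frac gb .$$
The inequality is strict because $F_->F_+$ on $\{y\ge x:F_+(y)<F_-(x)\}$, which has positive measure. If $g=b$, the probability is $1=g/b$. Averaging over $g$ gives $\delta_\infty>k$.

For the upper bound, we note that a minimizing node of either value has $Z_2=b$ with positive probability. At a $+1$ node, let each child have one $+1$ child. At a $-1$ node, let there be $b-1$ children of value $+1$, one of which has two $+1$ children while the rest have one.

Thus, with positive probability, the root has a single optimal child and all its children have $Z_2=b$. On this event, their limits are conditionally independent and identically distributed. The largest then belongs to a suboptimal child with probability $1-1/b$. ∎

## B On the Balance of Visit Counts

Let $S_s(n)$ be the total of the first $n$ rewards that pass through $s$. Decisions below $s$ use only statistics from its own subtree. We can therefore define $S_s(n)$ for all $n\le N$ by running the search from $s$, whether or not the full search makes that many visits.

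The increments of $S_s$ lie in $[0,1]$. Given the values down to some level, the sequences $S_s$ on that level are independent. The law of each depends only on $v(s)$ and the player on move.

We use the name *round-robin search* for the rule that always takes a least-visited child, preferring the best total for the player on move and breaking any remaining ties at random.

**Lemma 3.** *Let $\Lambda\ge2$ be as in (2). During the first $\min(\Lambda,N)$ visits to any node, UCT agrees with round-robin search in its subtree.*

*Moreover, let $b+1\le n\le N$ and $q=\lfloor(n-1)/b\rfloor$. Let $S_1,\dots,S_b$ be the reward sequences of the children of $s$, and put $R=\max_aS_a(q)-\min_aS_a(q)$. After $n$ visits to $s$, the children's averages $\overline Q_a$ and the total at $s$ satisfy*
$$\big|q\overline Q_a-S_a(q)\big|\le C\Big(1+\frac R\Lambda\Big),\qquad \Big|S_s(n)-\sum_aS_a(q)\Big|\le C\Big(1+\frac R\Lambda\Big). \tag{4}$$

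*Proof.* If two children have counts $1\le m<m'$ while their parent has count $t\le\Lambda$, their bonuses differ by at least $\Lambda/(m+1)>1$. This proves the first claim.

Let $n_a$ be the children's counts after $n$ visits, so that $bq\le\sum_an_a<b(q+1)$. Some child $a'$ has $n_{a'}\le q$. Suppose that $m:=n_a-1>q$, and consider the last selection of $a$. At that moment, $a$ had count $m$, the parent had count $t>m$, and $a'$ had a count $m'\in[1,q]$.

For each child, define $I_a(x)=\pm S_a(x)/x+B(t,x)$. One more reward changes an average of $x$ rewards by at most $1/(x+1)$. Hence every child satisfies
$$I_a(x)-I_a(x+1)\ge\frac{\Lambda-1}{x+1}\qquad(1\le x<t).$$
Since $a$ was selected,
$$I_{a'}(q)\le I_{a'}(m')\le I_a(m)\le I_a(q)-(\Lambda-1)\frac{m-q}{m}.$$
Now $I_a(q)-I_{a'}(q)\le R/q$ and $m\le2bq$, so $m-q\le4bR/\Lambda$. Thus $n_a-q\le1+4bR/\Lambda$ for every child. Because $\sum_a(n_a-q)\ge0$, we obtain
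$$\sum_a|n_a-q|\le2b+8b^2R/\Lambda .$$
The two bounds in (4) now follow from the identities
$$q\overline Q_a=S_a(n_a)-(n_a-q)\overline Q_a,\qquad S_s(n)=h(s)+\sum_aS_a(n_a).\qquad∎$$

Every budget $N$ has a unique *ladder* $q_0,\dots,q_L=N$ with
$$q_0\in\{1,\dots,b\},\qquad q_{i+1}=bq_i+1+r_i,\qquad r_i\in\{0,\dots,b-1\}.$$
Here $T_L\le N<T_{L+1}$. We refer to the nodes at depth $L-i$ as *stage $i$*, and write $\pi_i$ for the weight of their level. Let $X_i^\pm$ have the law of $S_s(q_i)$ at such a node with value $\pm1$. Define
$$\Delta_i=\mathbb EX_i^+-\mathbb EX_i^-,\qquad \sigma_i^2=\pi_i\operatorname{Var}X_i^++(1-\pi_i)\operatorname{Var}X_i^-,$$
$$u_i=\max_\pm\|X_i^\pm-\mathbb EX_i^\pm\|_4,\qquad e_i=1+\frac{|\Delta_i|+\sigma_i}{\Lambda},\qquad \kappa=\frac{(b-1)\gamma(1-\gamma)}{1+k}.$$

**Lemma 4.** *For a node at stage $i+1$ and $n=q_{i+1}$, the errors in (4) have $L^2$ norm at most $Ce_i$. Furthermore,*
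$$|\Delta_{i+1}-\lambda\Delta_i|\le Ce_i, \tag{5}$$
$$\Big|\sigma_{i+1}-\sqrt{b\sigma_i^2+\kappa\Delta_i^2}\Big|\le Ce_i, \tag{6}$$
$$u_{i+1}\le(b^{1/4}+C/\Lambda)\,u_i+C(1+|\Delta_i|+\sigma_i). \tag{7}$$
*For round-robin search, these hold with $\Lambda=\infty$ and $e_i=1$.*

*Proof.* Let $\xi_a$ be $S_a(q_i)$ minus its mean given the value of child $a$. Then $R\le|\Delta_i|+2\sum_a|\xi_a|$. Since the weights are bounded away from $0$ and $1$, we have
$$\|R\|_2\le C(|\Delta_i|+\sigma_i),\qquad \|R\|_4\le C(|\Delta_i|+u_i).$$
This proves the first claim.

Put $Y=\sum_aS_a(q_i)$. By (3), its means under the two parent values differ by $\lambda\Delta_i$. The number of $+1$ children is constant at a forced node. At a choice node, which carries weight $1/(1+k)$, it has variance $(b-1)\gamma(1-\gamma)$. Also, (3) has weighted average $b\pi_i$. By the law of total variance, the weighted variance of $Y$ is therefore $b\sigma_i^2+\kappa\Delta_i^2$. Now (4) and the triangle inequality give (5) and (6).

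Given the children's values, independence yields $\mathbb E(\sum_a\xi_a)^4\le bu_i^4+C\sigma_i^4$. The conditional mean of $Y$ varies by at most $b|\Delta_i|$. Together with (4), this gives (7).

In round-robin search, $n_a\in\{q,q+1\}$, so (4) holds without the term $R/\Lambda$. ∎

## C On the Gap Between Winning and Losing Nodes

At small budgets, the error in (5) could cancel the main term. We now rule this out for the perfect heuristic.

Round-robin search serves the children of a node in rounds, ordered by their totals at the start of each round. We may implement its tie-breaking with an independent uniform permutation for each node and round. For $q\ge1$ and $0\le r\le b$,
$$S_s(bq+1+r)=h(s)+\sum_aS_a(q)+\sum_{\text{first }r\text{ children }a}\big(S_a(q+1)-S_a(q)\big). \tag{8}$$
Replacing the reward sequence of one child preserves the relative order of the others. For $r\ge1$, the first $r-1$ of those others appear in the last sum both before and after the replacement. Hence:

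$(*)$ *Replacing one child changes the last sum in (8) by at most $1$.*

**Lemma 5.** *Consider round-robin search with the perfect heuristic. Let $g(n)$ be $\mathbb E[S_s(n)\mid v(s)=+1]-\mathbb E[S_s(n)\mid v(s)=-1]$, minimized over the player on move. There is an $\varepsilon_0>0$ with $g(n)\ge1+\varepsilon_0$ for all $n\ge2$. If $\gamma<1$, then $g(n)\to\infty$.*

*Proof.* Use the monotone coupling, with the same tie-breaking permutations in both trees. Let $D(n)$ be the difference between the totals at the roots, and $D_a(q)$ the difference at child $a$. For $n\ge b+1$ and $q=\lfloor(n-1)/b\rfloor$, replace the differing children one at a time. By (8) and $(*)$,
$$D(n)-1\ge\sum_{a\text{ differing}}\big(D_a(q)-1\big). \tag{9}$$
Taking expectations gives $g(n)-1\ge\lambda(g(q)-1)$.

We next show that $g(n)>1$ for $2\le n\le2b$. If $n\le b+1$, then $g(n)=1+(n-1)k$. Otherwise $q=1$, and (9) gives $D(n)\ge1$.

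With positive probability, the root's second-round permutation lists the differing children first. These are the children that the choice node prefers, and all children tie at the forced node. On this event, both trees therefore serve their children in the same order and evaluate the same nodes. The values are ordered, and they differ at the root and at one or more children. So $D(n)\ge2$ on this event, and $g(n)>1$.

From any $n\ge2$, repeated application of $n\mapsto\lfloor(n-1)/b\rfloor$ reaches $[2,2b]$, say after $j$ steps. Thus $g(n)\ge1+\varepsilon_0\lambda^j$, where $\varepsilon_0=\min_{2\le m\le2b}g(m)-1$. Finally, $\lambda\ge1$, with strict inequality when $\gamma<1$. ∎

## D Deriving the Threshold

Put $w_i^2=\sigma_i^2+(\kappa/b)\Delta_i^2$. Let $\beta=\sqrt{b/\kappa}$ if $\gamma<1$, and $\beta=1$ if $\gamma=1$. For a constant $A\ge1$ to be chosen next, call stage $i$ *stable* if
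$$w_i\ge A\qquad\text{and}\qquad|\Delta_i|\le\beta w_i .$$
The second condition is automatic when $\gamma<1$.

**Lemma 6.** *If $A$ and $\Lambda$ are large enough in terms of $b$ and $\gamma$, and stage $i$ is stable, then stage $i+1$ is stable and $w_{i+1}\ge b^{1/3}w_i$.*

*Proof.* Stability gives $e_i\le(1/A+(1+\beta)/\Lambda)\,w_i$. By (6),
$$w_{i+1}\ge\sigma_{i+1}\ge\sqrt b\,w_i-Ce_i\ge b^{1/3}w_i .$$
If $\gamma=1$, then $\lambda=1$, and (5) gives $|\Delta_{i+1}|\le w_i+Ce_i\le b^{1/3}w_i\le w_{i+1}$. ∎

Fix such an $A$. Call a budget *$M$-stable* if its ladder has a stage with $q_i\le M$ that is stable for round-robin search. By Lemma 3, this stage is also stable for UCT once $\Lambda\ge M$.

**Lemma 7.** *Let $\gamma\ge\gamma^*$, fix any heuristic, and fix $M$. If $N\to\infty$ through $M$-stable budgets and $\Lambda\to\infty$, then $\delta_N\to k$.*

*Proof.* At the given stable stage, $u_i\le M\le Mw_i$. From there on, (7) and Lemma 6 give
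$$u_{i+1}/w_{i+1}\le\theta\,u_i/w_i+C$$
for a fixed $\theta<1$ and all large $N$. So $u_i/w_i$ is bounded at these stages, uniformly in $N$. Lemma 6 also shows that, for each fixed $j$, we have $w_{L-j}\to\infty$ and $e_{L-j}=o(w_{L-j})$.

*The gap is negligible.* Let $\rho_j=\limsup_N\Delta_{L-j}^2/w_{L-j}^2$, which is at most $\beta^2$. For $i$ at a fixed distance from $L$, equations (5) and (6) give
$$\Delta_{i+1}^2=\lambda^2\Delta_i^2+o(w_i^2),\qquad w_{i+1}^2=bw_i^2+(\kappa/b)\lambda^2\Delta_i^2+o(w_i^2).$$
Therefore $\rho_j\le f(\rho_{j+1})$, where
$$f(x)=\frac{\lambda^2x}{b+\kappa\lambda^2x/b}.$$
This function is continuous and increasing, and $f(x)<x$ for $x>0$. Indeed, either $\lambda^2<b$, or $\lambda^2=b$ and $\kappa>0$. Its iterates starting from $\beta^2$ thus tend to zero, so every $\rho_j$ is zero. In particular, $\sigma_{L-j}\sim w_{L-j}$ and $\Delta_{L-j}=o(\sigma_{L-j})$.

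*The fluctuations do not depend on the move.* Fix $J$ and put $\ell=L-1-J$. By the estimates above, $e_i=o(\sigma_\ell)$ for $\ell\le i<L$. For a child $s$ of the root, apply (4) at the root and on the next $J$ levels. The number of error terms is fixed, so
$$q_{L-1}\overline Q(s)=\sum_zS_z(q_\ell)+\mathcal E_s,\qquad \|\mathcal E_s\|_2\le Cb^{J}\max_{\ell\le i<L}e_i. \tag{10}$$
Here $z$ ranges over the $b^J$ nodes lying $J$ levels below $s$.

Center each $S_z(q_\ell)$ at its mean given $v(z)$. Let $\zeta_s$ be the sum of these centered variables, divided by $b^{J/2}\sigma_\ell$. Since $\Delta_\ell=o(\sigma_\ell)$,
$$\frac{q_{L-1}\overline Q(s)-b^J\,\mathbb EX_\ell^-}{b^{J/2}\sigma_\ell}=\zeta_s+o(1)\quad\text{in }L^2 .$$

Given the values of the nodes $z$, the terms of $\zeta_s$ are independent. Their total variance is within $C|Z_J(s)/b^J-\pi_\ell|$ of $1$. Their absolute third moments sum to $O(b^{-J/2})$, because $u_\ell/\sigma_\ell$ is bounded for large $N$ by a constant independent of $J$.

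Apply the Berry–Esseen theorem conditionally, and then average using Lemma 1. For either value of $s$ and all large $N$, the distribution function of $\zeta_s$ is uniformly within $\varepsilon_J$ of the standard normal one, where $\varepsilon_J\to0$ as $J\to\infty$.

*The decision is uniform.* Condition on the values of the root's children, which makes the $\zeta_s$ independent. For $\eta>0$, the event that $\zeta_s$ exceeds all the others by more than $\eta$ is a half-line in each coordinate. Replace the coordinates one at a time by independent standard normals $G_1,\dots,G_b$. This gives
$$\liminf_N\Pr(s\text{ is played})\ge\Pr\Big(G_1>\max_{a>1}G_a+\eta\Big)-b\varepsilon_J .$$
Letting $\eta\to0$ and $J\to\infty$ makes the right side tend to $1/b$. The $b$ probabilities sum to one, so each tends to $1/b$. Averaging over the children's values gives $\delta_N\to\lambda/b=k$. ∎

We can now prove the main theorem, which we restate in brief.

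**Theorem 1.** *For $0<\gamma<1$ and a perfect heuristic, (1) implies that $\delta_N\to k$ if $\gamma\ge\gamma^*$. Otherwise, UCT plays the child with the largest $W(s)$ with probability tending to one, and $\delta_N\to\delta_\infty\in(k,1)$.*

*Proof.* For any integer $M_0\ge1$, the ladder of each $N\ge M_0$ has a stage with $M_0\le q_i\le bM_0$. For large $N$, UCT agrees with round-robin search at this stage. By Lemma 5, we can make $\Delta_i$ exceed any given constant by choosing $M_0$ large.

(a) Since $\kappa>0$, we can choose $M_0$ so that this stage is stable. All large budgets are then $bM_0$-stable, and Lemma 7 applies.

(b) Fix $\lambda'\in(\sqrt b,\lambda)$, put $\tau=\lambda-\lambda'$, and let $C$ be the constant in (5) and (6). Choose $M_0$ so that $\Delta_i\ge A':=\max(1,2C/\tau)$ at the stage above. Then choose $K\ge bM_0$ with
$$\sqrt{bK^2+\kappa}+\tau\le\lambda'K .$$
At that stage, $\sigma_i\le q_i\le K$, so
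$$\Delta_i\ge A'\qquad\text{and}\qquad\sigma_i\le K\Delta_i. \tag{11}$$
Once $\Lambda\ge2C(1+K)/\tau$, the bounds (11) imply $Ce_i\le\tau\Delta_i$. Equations (5) and (6) then give
$$\Delta_{i+1}\ge\lambda'\Delta_i,\qquad \sigma_{i+1}\le\lambda'K\Delta_i\le K\Delta_{i+1}.$$
So (11) holds at every later stage, and $\Delta_i$ grows geometrically.

Fix $J$ and let $\ell=L-1-J$. Then $\Delta_\ell\to\infty$, and $e_i=o(\Delta_\ell)$ for $\ell\le i<L$. Decomposition (10) used only Lemma 4, so it holds here too. Given the values of the nodes $z$, its main sum has mean $b^J\mathbb EX_\ell^-+\Delta_\ell Z_J(s)$ and variance at most $Cb^JK^2\Delta_\ell^2$. Consequently,
$$\limsup_N\left\|\frac{q_{L-1}\overline Q(s)-b^J(\mathbb EX_\ell^-+\pi_\ell\Delta_\ell)}{\lambda^J\Delta_\ell}-W(s)\right\|_2\le CK\Big(\frac{\sqrt b}{\lambda}\Big)^J+\|W_J(s)-W(s)\|_2 .$$
The right side tends to zero as $J\to\infty$. On the left, the same increasing affine map is applied to the estimate of every child. The limits $W(s)$ are almost surely distinct by Lemma 2, so the largest estimate and the largest limit belong to the same child with probability tending to one. Lemma 2 also gives $k<\delta_\infty<1$. ∎

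## E On Fully Critical Games and Noisy Heuristics

When $\gamma=1$, the number of $+1$ nodes on each level is determined by the root's value. With a perfect heuristic, all fluctuations must then come from the order of expansion.

Lemmas 8 and 9 concern round-robin search with $\gamma=1$ and the perfect heuristic. In this setting, the monotone coupling has one differing node per level. Hence:

$(**)$ *After $T_d$ visits, the total at a $+1$ node exceeds the total at a $-1$ node on the same level by exactly $d+1$.*

**Lemma 8.** *If $T_d<q<T_{d+1}$, then $S_s(q)$ is non-constant for at least one value of $s$, whichever player is on move.*

*Proof.* Measure depth from $s$. Call a node at depth $d+1$ *special* if it is the optimal child of a choice node. Special nodes share one value, and all other nodes on that level have the opposite value. It suffices to show that the number of special nodes in the search tree is non-constant.

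Consider the event that every choice node at depth $d$ expands its special child first, and the event that every one expands it last. Both have positive probability. Note that after $T_d+mb^d$ visits, with $0\le m\le b$, each node at depth $d$ has expanded exactly $m$ children.

Suppose that $q-T_d\le(b-1)b^d$. On the second event, no special node has been expanded. By $(**)$, visit $T_d+1$ follows a path of constant value down to depth $d$. For one of the two values of $s$, this path ends at a choice node. On the first event, that visit expands a special node.

Suppose instead that $q-T_d>(b-1)b^d$, which forces $d\ge1$. On the first event, all special nodes have been expanded. On the second, consider a node at depth $d-1$ as it begins the round that completes level $d+1$. Each of its children has expanded $b-1$ non-special nodes, so the children are ranked by their own values. It has at least one child that is a choice node, and these children come last. The final node of level $d+1$ is therefore special, and it has not yet been expanded. ∎

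Now fix $q_0$ and the player on move at stage $0$. Extend the ladder indefinitely using independent uniform digits $r_i$. Let $\sigma_i'$ be defined like $\sigma_i$, but with budget $q_i+1$. Both quantities are functions of $r_0,\dots,r_{i-1}$, and $|\sigma_i-\sigma_i'|\le1$.

**Lemma 9.** *For almost every digit sequence, $\limsup_i\max(\sigma_i,\sigma_i')>0$.*

*Proof.* Almost every sequence contains infinitely many nonzero digits and arbitrarily long runs of zeros. Fix such a sequence, and suppose that $\sigma_i,\sigma_i'\to0$.

Define the *state* of a stage-$i$ node to be the integer pair $(S_s(q_i),S_s(q_i+1))$. For each node value, there is then a *typical* state with probability at least $1-\varepsilon_i$, where $\varepsilon_i\to0$. Its coordinates are within $o(1)$ of their means. By Lemma 5, the first coordinates of the two typical states differ by at least $2$ for large $i$.

By (8), if all children of a node are typical, its state is determined by its value. This event has probability tending to one, so for large $i$ the resulting state is the typical one.

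Call a node *deviant* if both of its coordinates differ from the typical ones. We claim that a node with one deviant child and $b-1$ typical children is itself deviant. Let $x$ and $x'$ be the child's two nonzero deviations.

- If $|x|\ge2$, then by (8) and $(*)$, each coordinate of the parent deviates by at least $|x|-1$.
- If $|x|=1$, children of different values remain strictly ordered. Typical children of equal value have equal increments. Each coordinate of the parent therefore deviates by $x'$ or by $x$, according to whether the deviant child appears in the last sum of (8).

This proves the claim. Let $p_i$ be the probability of being deviant, averaged over the two values with weights $\pi_i$ and $1-\pi_i$. The claim and (3) give
$$p_{i+1}\ge b(1-\varepsilon_i)^{b-1}p_i$$
for large $i$. The factor tends to $b>1$ and $p_i\le1$, so $p_i=0$ for all large $i$.

On the other hand, once a nonzero digit has occurred, no later $q_i$ is of the form $T_d$. Lemma 8 thus gives $\sigma_i>0$ for all large $i$. Suppose that a run of $m$ zeros starts at such an $i$. By (8), a total at stage $i+m$ is distributed as a constant plus $b^m$ independent totals from stage $i$.

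By Lemma 1, for a sufficiently large fixed $m$, each node value occurs at least three times among these summands. The support of the sum then has diameter at least $3$. With positive probability, the first coordinate deviates by at least $2$, which forces the second to deviate as well. So $p_{i+m}>0$ for arbitrarily large $i$, a contradiction. ∎

**Proof of Theorem 2.** We first show that, for round-robin search, the random ladder almost surely has a stable stage.

For a noisy heuristic, a node's own evaluation is independent of the rest of its total, given its value. So $\sigma_i$ is bounded away from zero. The conclusion of Lemma 9 therefore holds in both cases of the theorem.

By (8) and the variance computation in Lemma 4, the digit $r_i=0$ gives $\sigma_{i+1}\ge\sqrt b\,\sigma_i$. Likewise, $r_i=b-1$ gives $\sigma_{i+1}'\ge\sqrt b\,\sigma_i'$. Given $\eta>0$, choose $m$ with $b^{m/2}\eta\ge A+1$. Whenever $\max(\sigma_i,\sigma_i')\ge\eta$, the conditional probability that $\sigma_{i+m}\ge A$ is at least $b^{-m}$. By Lévy's zero-one law, applied for each rational $\eta$, some stage almost surely has $w_i\ge\sigma_i\ge A$.

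Since $e_i=1$ for round-robin search, (6) gives $w_{i+1}\ge\sqrt b\,w_i-C\ge b^{1/3}w_i$ from that stage on. If $\gamma<1$, the stage is already stable. If $\gamma=1$, then (5) gives $|\Delta_i|=O(i)$, so some later stage is stable.

Now fix $\eta>0$. There is an $I$ such that, for all $2b$ choices of $q_0$ and of the initial player, a stable stage occurs by stage $I$ with probability at least $1-\eta$. The budgets in $[T_L,T_{L+1})$ correspond bijectively to the tuples $(q_0,r_0,\dots,r_{L-1})$. For $L\ge I$, at most a fraction $\eta$ of them fail to be $T_{I+1}$-stable.

Since $T_{L+1}\le(b+1)T_L$, these failures have upper density at most $(b+1)\eta$. Along the remaining budgets, $\delta_N\to k$ by Lemma 7. As $\eta$ was arbitrary, the density claim follows.

Finally, Nguyen and Ramanujan (2024, Appendix C of the full version) show that when $c\ge\sqrt{N^3/(2\log N)}$, UCT always selects a least-visited child during its first $N$ iterations. At $N=T_d$, each child of the root then has $T_{d-1}$ visits. By $(**)$, the optimal child has the strictly largest average, so $\delta_N=1$. ∎

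## F On the Limits of Breadth-First Behavior

**Proof of Proposition 1.** Suppose that the approximation holds for all three values of $d$. The estimates below hold in probability.

After $T_d$ iterations, each child of the root has $(1+o(1))T_{d-1}$ visits. Summing Lemma 1 over the levels shows that its average is $\mu_d+o(1)$, where
$$\mu_d=\frac{bk+1}{(b+1)(1+k)}\ \text{ for odd }d,\qquad \mu_d=\frac{b+k}{(b+1)(1+k)}\ \text{ for even }d .$$
The even value is strictly larger, because $k<1$. Choose the odd $d\in\{L-2,L-1\}$. Let $m_0$ be the smallest count among the root's children at time $T_d$. It has order $N$, so $c\sqrt{\log N/m_0}=o(1)$.

We track the smallest index among the root's children. At time $T_d$, it is $\mu_d+o(1)$. Updating the selected child cannot raise it, since the minimum is attained by a child that was not selected. Increasing the root's count from $t$ to $t+1$ raises any index by at most
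$$c\big(\sqrt{\log(t+1)}-\sqrt{\log t}\big)/\sqrt{m_0}.$$
These increments sum to $o(1)$. At time $T_{d+1}$, some child therefore has an index, and hence an average, of at most $\mu_d+o(1)$. But every average at that time is $\mu_{d+1}+o(1)$, a contradiction. ∎
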